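\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{asp}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\fm}{\mathfrak m}
\newcommand{\wt}{\widetilde}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Convergence of the CTMC likelihood estimator]{A Short Convergence Proof for the Markov Chain Likelihood Estimator of a Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Maximum likelihood, diffusion, continuous time Markov chain, transition density, Green kernel}
\subjclass[2020]{62M05, 60J60, 60J27}

\begin{document}

\begin{abstract}
Kirkby, Nguyen, Nguyen and Nguyen estimate the parameters of a univariate diffusion by maximizing the likelihood of an approximating continuous time Markov chain (CTMC). Their main theorem states that this estimator tends to the exact maximum likelihood estimator as the grid is refined. In this paper we give a short proof of that theorem. The transition densities of the chain and of the diffusion come from their Green kernels through one and the same Lipschitz map, and the explicit Green kernels differ by the error of a Riemann sum. The proof uses no eigenvalue or eigenfunction estimates and no weak convergence theorem. It covers continuous coefficients, non-uniform grids, and absorbing or reflecting boundaries. An example shows that some uniformity in the parameter, left implicit in the original statement, is necessary.
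\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Diffusion models for interest rates, exchange rates and asset prices are usually fitted to data recorded at discrete times. The likelihood of such data is a product of transition densities, and few models provide these in closed form. One remedy is to expand the density in a series (\cite{AS02}). Another is to replace the diffusion by a continuous time Markov chain (CTMC) on a finite grid, as was done for option pricing in \cite{MP13}. Kirkby, Nguyen, Nguyen and Nguyen \cite{KNNN} carried the second idea over to estimation. Their main result, \cite[Theorem 4.2]{KNNN}, concerns a fixed sample from a diffusion on a compact interval. It says that the maximum likelihood estimator (MLE) of the chain converges to the exact MLE as the number of states grows.

The difficulty is a local limit theorem: the transition probabilities of the chain, divided by the bin width, have to approach the transition density. In \cite{KNNN} this step is quoted from Li and Zhang \cite{LZ18}, whose method was later extended to non-uniform grids (\cite{ZL19}) and sticky boundaries (\cite{MLZ}). That method compares two eigenfunction expansions term by term. It requires error bounds for the eigenvalues, uniform error bounds for the eigenfunctions, and separate control of the high modes. Albanese \cite{Al07} treats continuous coefficients on uniform grids by path conditioning and renormalization. A third approach combines weak convergence of the processes with equicontinuity of the densities (\cite{CH08,No25}). Recently, Oishi \cite{Oi26} obtained rates on resistance spaces by passing from Green functions to resolvents, semigroups and finally densities, with the help of H\"older estimates.

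In this paper we pass from the Green kernel to the density in a single step. Let $\fm$ be the speed density, $K$ the symmetrized Green kernel, and $\Delta$ the sampling interval. With absorbing boundaries, the diffusion and the chain both satisfy
\[
p(x,y)=\sqrt{\fm(y)/\fm(x)}\;\ip{K(x,\cdot)}{f(K)K(y,\cdot)},\qquad f(\lambda)=\lambda^{-2}e^{-\Delta/\lambda}.
\]
The inner product is Lipschitz in $K$ for the supremum norm, and $K$ is an explicit expression in the scale and the speed. Consequently, the only discretization errors to be estimated are those of Riemann sums. Eigenfunctions serve to verify the identity, but they are never estimated or compared. The resulting bound is uniform in the parameter, which is what convergence of maximizers requires. We do not recover the second order rate of \cite{LZ18} at grid points, which is not needed for the theorem.

The individual tools are known. The discrete scale and speed appear in \cite{LZ18,ZL19,MLZ}. The closest precedent for our argument is the work of Ram\'irez and Rider \cite{RR09} on random matrices, where explicit inverse matrices are viewed as step kernels and compared with the Green operator of a diffusion. Extracting a resolvent on each side of an operator to control its kernel pointwise is a standard device for Schr\"odinger operators (see \cite{Si82}). The Hilbert--Schmidt inequality in Lemma \ref{lem:stable} can be found in \cite{Ki85}, and we include its short proof. Our contribution is to combine these tools into a direct proof. Apart from textbook facts, the only result we quote is the classical expansion \eqref{eq:expansion}, which concerns the diffusion alone.

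Section \ref{sect:problem} describes the model and the hypotheses. Section \ref{sect:ctmc} constructs the chain and compares its scale and speed with those of the diffusion. The convergence theorem is proved in Section \ref{sect:mle}. Section \ref{sect:example} shows by an example why uniformity in the parameter is needed, and Section \ref{sect:conclusion} contains closing comments.

\section{Problem formulation}\label{sect:problem}

Let $\Theta\subset\mathbb R^d$ be compact. For $\theta\in\Theta$, let
\begin{equation}
dS_t=\mu(S_t,\theta)\,dt+\sigma(S_t,\theta)\,dW_t
\end{equation}
be a diffusion on a finite interval $[l,r]$, as in \cite[Section 4.1]{KNNN}. Each endpoint is either absorbing or instantaneously reflecting. Fix $\Delta>0$, and write $p(x,y;\theta)$ for the continuous density of moving from $x$ to $y$ in time $\Delta$ without being absorbed. We are given observations $S_1,\dots,S_N$ at time spacing $\Delta$, none of them at an absorbing endpoint. Their log-likelihood is
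\begin{equation}
L_N(\theta)=\sum_{n=1}^{N-1}\ln p(S_n,S_{n+1};\theta).
\end{equation}
Our first hypothesis is \cite[Assumption 2.1]{KNNN}.

\begin{asp}\label{asp:max}
For all $x,y$, the map $\theta\mapsto p(x,y;\theta)$ is continuous. The function $L_N$ has exactly one maximizer $\widehat\theta_N$ in $\Theta$.
\end{asp}

\begin{asp}\label{asp:coef}
There are a constant $M$ and a nondecreasing function $\omega$ with $\omega(0+)=0$ such that, for every $\theta\in\Theta$,
\[
|\mu(\cdot,\theta)|\le M,\qquad M^{-1}\le\sigma^2(\cdot,\theta)\le M,
\]
and $\omega$ is a modulus of continuity for $\mu(\cdot,\theta)$ and $\sigma^2(\cdot,\theta)$ on $[l,r]$.
\end{asp}

\begin{remark}[Comparison of hypotheses]
In \cite{KNNN} the coefficients satisfy Lipschitz and growth bounds, $\mu(\cdot,\theta)\in C^3$ and $\sigma^2(\cdot,\theta)\in C^4$, and the proof requires $\sigma$ to be bounded away from zero. How the bounds depend on $\theta$ is not specified. We read them as uniform in $\theta$. Assumption \ref{asp:coef} then holds with a linear $\omega$, without any use of the $C^3$ and $C^4$ conditions. By compactness, it also holds whenever $\mu$ and $\sigma>0$ are jointly continuous on $[l,r]\times\Theta$. With no uniformity at all the theorem is false; see Section \ref{sect:example}.
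\end{remark}

From now on we usually omit $\theta$. The scale density, scale function and speed density are
\begin{equation}\label{eq:scale}
\rho(x)=\exp\Big(-\int_l^x\frac{2\mu(y)}{\sigma^2(y)}\,dy\Big),\qquad
z(x)=\int_l^x\rho(y)\,dy,\qquad
\fm(x)=\frac{2}{\sigma^2(x)\rho(x)},
\end{equation}
and the generator takes the form
\begin{equation}\label{eq:generator}
\mathcal L\phi=\tfrac12\sigma^2\phi''+\mu\phi'=\frac1{\fm}\Big(\frac{\phi'}{\rho}\Big)'.
\end{equation}

We use the following classical fact (\cite{Mc56,Li08}). Consider the regular Sturm--Liouville problem $\mathcal L\phi=-\eta\phi$, with $\phi=0$ at absorbing endpoints and $\phi'=0$ at reflecting ones. Its normalized eigenfunctions $\phi_n\in C^2([l,r])$ form an orthonormal basis of $L^2(\fm\,dx)$, and
\begin{equation}\label{eq:expansion}
p(x,y)=\fm(y)\sum_n e^{-\Delta\eta_n}\phi_n(x)\phi_n(y),\qquad x,y\in[l,r].
\end{equation}
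All $\eta_n$ are positive, except that the constants have eigenvalue $0$ when both endpoints reflect.

\section{Continuous time Markov chain approximation}\label{sect:ctmc}

\subsection{The CTMC}

For each $m$, take a grid $l=s_1<\dots<s_m=r$ that does not depend on $\theta$. Put $k_i=s_{i+1}-s_i$ for $1\le i<m$, and $k_0=k_m=0$. We require only that $k:=\max_i k_i\to0$ as $m\to\infty$. Sending each point to its nearest state, with ties broken in any way, divides $[l,r]$ into bins $I_1,\dots,I_m$ of lengths $h_i=(k_{i-1}+k_i)/2$. We identify a vector with the step function whose value on $I_i$ is its $i$th entry.

The chain has a tridiagonal rate matrix $\mathbf Q$ with zero row sums. Written over a common denominator, the rates of \cite[Section 3.2]{KNNN} are
\begin{equation}\label{eq:rates}
q_{i,i+1}=\frac{a_i}{2h_ik_i},\qquad q_{i,i-1}=\frac{b_i}{2h_ik_{i-1}},
\end{equation}
where
\[
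a_i=\sigma^2(s_i)+k_{i-1}\mu(s_i),\qquad b_i=\sigma^2(s_i)-k_i\mu(s_i),\qquad 1\le i\le m.
\]
The row of an absorbing endpoint is zero. At a reflecting endpoint, for which \cite{KNNN} specifies no rate, we keep the inward rate in \eqref{eq:rates}. This gives $q_{1,2}=\sigma^2(l)/k_1^2$, as in \cite[Remark 3.1]{MLZ}. The transition matrix is $\mathbf T=\exp(\Delta\mathbf Q)$.

Set
\[
\delta=k+\omega(k).
\]
We take $m$ so large that $\delta\le 1/(2M^2)$. Then $a_i$ and $b_i$ lie between $\frac12\sigma^2(s_i)$ and $\frac32\sigma^2(s_i)$. All constants implied by $O(\cdot)$ depend only on $M$, $\Delta$ and $r-l$. In particular, they do not depend on $\theta$ or on the grid.

\subsection{Approximating the Scale and the Speed}

A tilde marks the counterpart, for the chain, of an object attached to the diffusion. Define
\begin{equation}\label{eq:dscale}
\wt\rho_i=\prod_{j=1}^{i}\frac{b_j}{a_j},\qquad
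\wt z_i=\sum_{j=1}^{i-1}k_j\wt\rho_j,\qquad
\wt\fm_i=\frac{2}{a_i\wt\rho_i}.
\end{equation}
For a vector $\phi$, let $F_i=(\phi_{i+1}-\phi_i)/(k_i\wt\rho_i)$ for $1\le i<m$, and $F_0=F_m=0$. By \eqref{eq:rates}, at every non-absorbing state we have the following analogue of \eqref{eq:generator}:
\begin{equation}\label{eq:dgenerator}
(\mathbf Q\phi)_i=\frac{F_i-F_{i-1}}{h_i\wt\fm_i}.
\end{equation}

Let $V$ be the space of step functions that vanish on the bins of the absorbing endpoints. It is invariant under $\mathbf Q$. For $\phi,\chi\in V$, summation by parts gives
\[
-\int_l^r(\mathbf Q\phi)\,\chi\,\wt\fm\,dx
=\sum_{i=1}^{m-1}\frac{(\phi_{i+1}-\phi_i)(\chi_{i+1}-\chi_i)}{k_i\wt\rho_i}.
\]
Hence $V\subset L^2(\wt\fm\,dx)$ has an orthonormal basis of functions $\wt\phi_n$ with $\mathbf Q\wt\phi_n=-\wt\eta_n\wt\phi_n$. Again $\wt\eta_n>0$, except for the constant eigenfunction when both endpoints reflect. Put
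\begin{equation}\label{eq:dexpansion}
\wt p(x,y)=\wt\fm(y)\sum_n e^{-\Delta\wt\eta_n}\wt\phi_n(x)\wt\phi_n(y).
\end{equation}
If $s_j$ is not absorbing, then expanding the indicator of $I_j$ in this basis and applying $\mathbf T$ yields
\begin{equation}\label{eq:T}
\mathbf T_{i,j}=h_j\,\wt p(x,y),\qquad x\in I_i,\ y\in I_j.
\end{equation}

The next lemma is the only place where a discretization error is estimated.

\begin{lem}\label{lem:riemann}
Under Assumption \ref{asp:coef},
\[
\|\wt z-z\|_\infty+\|\wt\fm-\fm\|_\infty=O(\delta).
\]
Moreover, $\fm$, $\wt\fm$, $z(r)$, $\wt z(r)$ and their reciprocals are $O(1)$.
\end{lem}

\begin{proof}
Since $\ln(1+t)=t+O(t^2)$ for $|t|\le\frac12$,
\[
\ln\frac{b_j}{a_j}=-h_j\,\frac{2\mu(s_j)}{\sigma^2(s_j)}+O(kh_j).
\]
Summing over $j\le i$ gives, up to $O(k)$, a Riemann sum of $-2\mu/\sigma^2$ over $I_1\cup\dots\cup I_i$. This integrand is $O(1)$ and has modulus of continuity $O(\omega)$. Therefore $\ln\wt\rho_i=\ln\rho(x)+O(\delta)$ for $x\in I_i$. As $\ln\rho=O(1)$, we obtain the second assertion, and also $\wt\rho=\rho+O(\delta)$.

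For $x\in I_i$ we have $a_i=\sigma^2(x)+O(\delta)$, so $\wt\fm_i=\fm(x)+O(\delta)$. Finally, since $\rho'=O(1)$,
\[
\wt z_i=\sum_{j=1}^{i-1}k_j\rho(s_j)+O(\delta)=z(x)+O(\delta).\qedhere
\]
\end{proof}

\section{MLE Estimator}\label{sect:mle}

Let $i_n$ be the index of the bin containing $S_n$. The log-likelihood of the binned sample under the chain is
\begin{equation}
L_{N,m}(\theta)=\sum_{n=1}^{N-1}\ln\mathbf T_{i_n,i_{n+1}}(\theta),
\end{equation}
and $\widehat\theta_{N,m}$ denotes any maximizer of $L_{N,m}$ on $\Theta$. In Sections \ref{sect:green} and \ref{sect:convergence} we work with two absorbing endpoints, which is the case considered in the proof in \cite{KNNN}. Section \ref{sect:reflect} supplies the changes needed for reflection.

\subsection{From the Green Kernel to the Density}\label{sect:green}

Write $\ip{\cdot}{\cdot}$ for the inner product of $L^2=L^2([l,r],dx)$. A bounded measurable symmetric kernel $K$ on $[l,r]^2$ defines a compact self-adjoint operator on $L^2$, also denoted by $K$. Let $K_x=K(x,\cdot)$, and set
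\begin{equation}
\Phi_K(x,y)=\ip{K_x}{f(K)K_y},\qquad
f(\lambda)=\begin{cases}\lambda^{-2}e^{-\Delta/\lambda},&\lambda>0,\\ 0,&\lambda\le0.\end{cases}
\end{equation}
Both $f$ and $f'$ are bounded on $\mathbb R$.

\begin{lem}\label{lem:identity}
Let
\begin{equation}\label{eq:green}
g(x,y)=z(x\wedge y)-\frac{z(x)z(y)}{z(r)},\qquad
K(x,y)=\sqrt{\fm(x)\fm(y)}\;g(x,y).
\end{equation}
Then, for all $x,y\in[l,r]$,
\begin{equation}\label{eq:identity}
p(x,y)=\sqrt{\fm(y)/\fm(x)}\;\Phi_K(x,y).
\end{equation}
The same statement holds for the chain, with tildes on $z$, $\fm$, $g$, $K$ and $p$.
\end{lem}

\begin{proof}
Whatever the boundary behavior, an eigenpair $(\eta,\phi)$ satisfies
\begin{equation}\label{eq:twice}
\phi(x)=\phi(l)+c\,z(x)+\eta\int_l^r z(x\wedge y)\phi(y)\fm(y)\,dy
\end{equation}
for some constant $c$, and $c=0$ if $r$ reflects. For the diffusion, \eqref{eq:generator} gives
\[
\frac{\phi'(u)}{\rho(u)}=c+\eta\int_u^r\phi(y)\fm(y)\,dy,\qquad c=\frac{\phi'(r)}{\rho(r)},
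\]
and we multiply by $\rho(u)$ and integrate over $[l,x]$. For the chain, \eqref{eq:dgenerator} gives
\[
F_i=c+\eta\sum_{j>i}\phi_j\wt\fm_jh_j,\qquad 1\le i<m,
\]
where $c=F_{m-1}$ if $r$ absorbs and $c=0$ if $r$ reflects. Multiplying by $k_i\wt\rho_i$ and taking partial sums gives \eqref{eq:twice} with tildes. The rest of the argument is the same in both cases.

The conditions $\phi(l)=\phi(r)=0$ determine $c$ and turn \eqref{eq:twice} into
\begin{equation}\label{eq:inverse}
\phi(x)=\eta\int_l^r g(x,y)\phi(y)\fm(y)\,dy .
\end{equation}
Thus the functions $\psi_n=\sqrt{\fm}\,\phi_n$, which are orthonormal in $L^2$, satisfy
\[
(K\psi_n)(x)=\ip{K_x}{\psi_n}=\psi_n(x)/\eta_n\qquad\text{for every }x.
\]
Each $K_x$ lies in their closed span. Indeed, this span is $L^2$ for the diffusion, and for the chain it is $V$, which contains every $\wt K_x$. Parseval's identity now gives
\[
\Phi_K(x,y)=\sum_n f(1/\eta_n)\,\frac{\psi_n(x)\psi_n(y)}{\eta_n^2}
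=\sum_n e^{-\Delta\eta_n}\psi_n(x)\psi_n(y).
\]
Comparison with \eqref{eq:expansion}, or with \eqref{eq:dexpansion}, proves \eqref{eq:identity}.
\end{proof}

\begin{lem}\label{lem:stable}
Let $K$ and $\wt K$ be any measurable symmetric kernels on $[l,r]^2$, bounded in absolute value by $R$. There is a constant $C=C(R,\Delta,r-l)$ such that
\[
\|\Phi_K\|_\infty\le C,\qquad \|\Phi_K-\Phi_{\wt K}\|_\infty\le C\|K-\wt K\|_\infty .
\]
\end{lem}

\begin{proof}
The first bound follows from $\|K_x\|_2\le\sqrt{r-l}\,\|K\|_\infty$ and $\|f(K)\|\le\|f\|_\infty$. For the second, choose orthonormal bases $(u_i)$ and $(v_j)$ of $L^2$ with $Ku_i=\alpha_iu_i$ and $\wt Kv_j=\beta_jv_j$. Then
\[
|\ip{u_i}{(f(K)-f(\wt K))v_j}|=|f(\alpha_i)-f(\beta_j)|\,|\ip{u_i}{v_j}|
\le\|f'\|_\infty\,|\ip{u_i}{(K-\wt K)v_j}|.
\]
Square and sum over $i,j$. Since the Hilbert--Schmidt norm dominates the operator norm,
\[
\|f(K)-f(\wt K)\|\le\|f'\|_\infty\|K-\wt K\|_{\rm HS}\le(r-l)\|f'\|_\infty\|K-\wt K\|_\infty .
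\]
It remains to apply the Cauchy--Schwarz inequality to each term of
\begin{align*}
(\Phi_K-\Phi_{\wt K})(x,y)
={}&\ip{K_x-\wt K_x}{f(K)K_y}+\ip{\wt K_x}{(f(K)-f(\wt K))K_y}\\
&+\ip{\wt K_x}{f(\wt K)(K_y-\wt K_y)}.\qedhere
\end{align*}
\end{proof}

\subsection{MLE Convergence Analysis}\label{sect:convergence}

\begin{thm}\label{thm:main}
Let each endpoint be absorbing or reflecting. Under Assumption \ref{asp:coef},
\begin{equation}\label{eq:local}
\sup_{\theta\in\Theta}\ \sup_{x,y\in[l,r]}|\wt p(x,y;\theta)-p(x,y;\theta)|=O\big(k+\omega(k)\big).
\end{equation}
If Assumption \ref{asp:max} also holds, then every choice of maximizers satisfies
\[
\lim_{m\to\infty}\widehat\theta_{N,m}=\widehat\theta_N .
\]
\end{thm}

\begin{proof}[Proof for absorbing endpoints]
By Lemma \ref{lem:riemann}, the kernels $K$ and $\wt K$ given by \eqref{eq:green} are $O(1)$ and differ by $O(\delta)$. The same is true of the square root factors in \eqref{eq:identity}. Lemmas \ref{lem:identity} and \ref{lem:stable} therefore show that $p$ and $\wt p$ are $O(1)$ and that \eqref{eq:local} holds.

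Now consider the products
\[
\Lambda(\theta)=\prod_{n=1}^{N-1}p(S_n,S_{n+1};\theta),\qquad
\Lambda_m(\theta)=\prod_{n=1}^{N-1}\wt p(S_n,S_{n+1};\theta).
\]
As $N$ is fixed, $\varepsilon_m:=\sup_\Theta|\Lambda_m-\Lambda|\to0$. For large $m$, no observation lies in the bin of an absorbing endpoint, so \eqref{eq:T} gives $e^{L_{N,m}}=\Lambda_m\prod_{n=2}^Nh_{i_n}$. The last product does not depend on $\theta$. Hence $\widehat\theta_{N,m}$ maximizes $\Lambda_m$, and
\[
\Lambda(\widehat\theta_{N,m})\ge\Lambda_m(\widehat\theta_{N,m})-\varepsilon_m
\ge\Lambda_m(\widehat\theta_N)-\varepsilon_m\ge\Lambda(\widehat\theta_N)-2\varepsilon_m .
\]
Since $\Lambda=e^{L_N}$ is continuous, every limit point of $(\widehat\theta_{N,m})$ maximizes $L_N$, and so equals $\widehat\theta_N$. Because $\Theta$ is compact, the whole sequence converges.
\end{proof}

\subsection{Reflecting Boundaries}\label{sect:reflect}

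Reflection changes the formula for $g$, which we again read off from \eqref{eq:twice}.

\begin{proof}[Proof of Theorem \ref{thm:main} in the remaining cases]
Suppose that $l$ absorbs and $r$ reflects. Then $\phi(l)=c=0$ in \eqref{eq:twice}, so \eqref{eq:inverse} holds with $g(x,y)=z(x\wedge y)$. With this $g$ the proofs above are unchanged. The opposite case follows by the change of variable $x\mapsto l+r-x$, which preserves the form of \eqref{eq:rates}.

Suppose that both endpoints reflect. For the diffusion, and likewise for the chain, put $\pi=\fm/\int_l^r\fm\,dx$ and
\[
w(x)=\int_l^r z(x\wedge y)\pi(y)\,dy,\qquad
g(x,y)=z(x\wedge y)-w(x)-w(y)+\int_l^r w(u)\pi(u)\,du .
\]
An eigenfunction with $\eta>0$ has $c=0$ and $\int\phi\pi\,dx=0$. Subtracting from \eqref{eq:twice} its average against $\pi(x)\,dx$ therefore gives \eqref{eq:inverse}. Moreover, $\int g(x,y)\pi(y)\,dy=0$. So $K_x$ is orthogonal to $\sqrt\fm$ and lies in the closed span of the $\psi_n$ with $\eta_n>0$. The Parseval computation thus recovers every term of the expansion except that of the constant eigenfunction, and
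\[
p(x,y)=\pi(y)+\sqrt{\fm(y)/\fm(x)}\;\Phi_K(x,y).
\]
By Lemma \ref{lem:riemann}, $\pi$ and $K$ are $O(1)$ and differ from $\wt\pi$ and $\wt K$ by $O(\delta)$. Lemma \ref{lem:stable} gives $p=O(1)$ and \eqref{eq:local}, and the argument for the maximizers is the same as before.
\end{proof}

\section{An Example}\label{sect:example}

We show that Assumption \ref{asp:max}, together with smoothness for each separate $\theta$, does not imply convergence of the estimator. Take $[l,r]=[0,1]$ with absorbing endpoints and uniform grids. Let $\sigma\equiv1$, $\Delta=1$, $N=2$, $S_1=\frac14$ and $S_2=\frac34$. By Girsanov's formula, the likelihood under a constant drift $c$ is
\[
\gamma(c)=\gamma(0)\,e^{(c-c^2)/2},
\]
so that $0<\gamma(0)<\gamma(\frac14)<\gamma(\frac12)$.

Let $\Theta=\{0,1\}\cup\{1/j:j\ge3\}$, with $\mu(\cdot,0)\equiv0$ and $\mu(\cdot,1)\equiv\frac14$. Fix a small $\varepsilon>0$. For $j\ge 3$, let $\mu(\cdot,1/j)$ be a $C^\infty$ function with values in $[0,\frac12]$ and integral at most $\varepsilon/j$, which equals $\frac12$ on every uniform grid with at most $j$ states.

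By \eqref{eq:scale}, the functions $z$ and $\fm$ at $\theta=1/j$ are within $O(\varepsilon/j)$ of those at $\theta=0$. Lemmas \ref{lem:identity} and \ref{lem:stable} then give
\[
p(x,y;1/j)=p(x,y;0)+O(\varepsilon/j).
\]
For small $\varepsilon$, Assumption \ref{asp:max} therefore holds with $\widehat\theta_N=1$.

On the other hand, for every $j\ge m$ the $m$-state chain at $\theta=1/j$ is the chain with constant drift $\frac12$. In particular, $L_{N,m}$ takes finitely many values and has a maximizer. Applying \eqref{eq:local} to constant drifts, we find
\[
\wt p(S_1,S_2;1/m)\to\gamma(\tfrac12),\qquad \wt p(S_1,S_2;1)\to\gamma(\tfrac14).
\]
Hence $\widehat\theta_{N,m}\ne1$ for all large $m$. Since $1$ is isolated in $\Theta$, the estimators do not converge to $\widehat\theta_N$. The only part of Assumption \ref{asp:coef} that fails here is the common modulus of continuity.

\section{Conclusion}\label{sect:conclusion}

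Convergence of the CTMC estimator to the exact MLE follows from a Riemann sum estimate for the scale and the speed, an identity expressing the density through the Green kernel, and a Lipschitz bound for that expression. The argument needs no derivatives of the coefficients and no relation between the grid steps. It does use a bounded Green kernel, so unbounded state spaces and multivariate diffusions would require further work.

\end{document}
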